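# Counting Undetectable Components: Minimax Rates for the Intrinsic Dimension in Probabilistic PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian Probabilistic PCA with $n$ observations in dimension $p$, a component with signal to noise ratio $\theta$ emerges from the noise spectrum only if its strength $\theta\sqrt{n/p}$ exceeds one. This work determines how accurately components can be counted below that threshold. Suppose that there are at most $D$ components, each of strength at least $s\le 1$, with $D\to\infty$ and $D=o(\min(n,p))$. For fixed $s$, the minimax error on the intrinsic dimension is
$$D^{\,1-\frac4\pi\arctan\sqrt s\,+\,o(1)}.$$
It is attained by a penalty-free estimator which knows neither $s$, $D$ nor the noise variance. When $s$ varies, the error can be made $o(D)$ if and only if $s^2\log^4D\to\infty$. When the strengths lie in a fixed closed set, the exponent is the harmonic measure of that set. In the isotropic model, the error falls to order $\min(D,s^{-3})$, the lower bound being proved for $\theta\le n$.

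**Index Terms:** Probabilistic PCA, intrinsic dimension, weak components, minimax rate, harmonic measure, isotropic model.

## 1 INTRODUCTION

In Probabilistic PCA (PPCA) [24], deciding how many components to keep amounts to estimating the number $d$ of population eigenvalues above the noise variance. Bouveyron, Celeux and Girard [5] proved that unpenalized maximum likelihood does this consistently when $p$ is fixed and the $d$ signal eigenvalues are equal (isotropic PPCA). Their experiments also reveal a region, where both $n/p$ and the signal to noise ratio are small, in which all the criteria they compare deteriorate. How well can $d$ be estimated there by any method, and how much does isotropy help? Earlier work falls into two families.

**Methods based on outlying eigenvalues**

A spike creates an outlying sample eigenvalue only if its strength exceeds one [4]. Eigenvalue tests and information criteria are therefore analysed under separation conditions [2], [6], [11], [16]. The number of components above the threshold has been proposed as the effective number of identifiable signals [19].

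**Methods based on the whole spectrum**

- *Detection of weak components*: Below the threshold, finitely many spikes cannot be detected consistently, but they leave a trace in the bulk of the spectrum [9], [20]. This trace is used in [14] to estimate a bounded rank.
- *Spectrum estimation*: The population spectrum can be estimated by inverting the Marchenko–Pastur equation [1], [12], [18] or from moments [15]. The guarantees either concern a fixed number of distinct eigenvalues or measure errors on the scale of $p$. They do not give sharp rates for $d$ when $d=o(p)$.

This work shows that a growing number of weak components can be counted with polynomially small relative error, and it identifies the optimal exponent. The results assume Gaussian data and a dimension $d$ that is at most a small multiple of $\min(n,p)$. The ratio $n/p$ is arbitrary, and the signal eigenvalues need not be bounded.

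Several tools are borrowed. The duality between approximation and moment matching is used as in support size estimation [25], and complex analysis plays a similar role in population recovery [23]. Selecting the simplest model that fits the data follows [10]. The truncated second moment follows [22], and the resolvent calculus follows [21].

Section 2 presents the model and the estimator. Section 3 establishes the minimax rate for general PPCA. Section 4 treats constrained strengths and the isotropic model, and Section 5 discusses the scope of the results.

## 2 PROBABILISTIC PCA WITH WEAK COMPONENTS

### 2.1 Model and minimax error

The columns of the $p\times n$ data matrix $Y$ are independent $\mathcal N(0,\Sigma)$ vectors. An unknown mean would cost one observation. The matrix $\Sigma=HH^t+bI_p$ has eigenvalues $a_1,\dots,a_d>b$, and $b>0$ with multiplicity $p-d$. Set
$$\gamma=p/n,\qquad N=\min(n,p),\qquad s_j=\frac{a_j/b-1}{\sqrt\gamma}.$$
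We call $s_j$ the *strength* of component $j$.

Let $E$ be a nonempty closed subset of $\mathbb R$ contained in $(0,\infty)$. Consider all models with $d\le D$ and all strengths in $E$, the noise variance and the eigenvectors being arbitrary. The *minimax error* $\mathcal R(E,D)$ is the smallest integer $k\ge0$ for which some estimator satisfies $\mathbb P(|\hat d-d|\le k)\ge0.9$ for all these models. We write $\mathcal R_{\rm iso}(s,D)$ for the same quantity over models with $d\le D$ and $s_1=\dots=s_d\ge s$.

### 2.2 Harmonic measure

Let $\omega_r(E)$ be the probability that planar Brownian motion started at $0$ hits $E$ before leaving the disc $|\zeta|<r$, and let $\omega=\omega_1$. Define
$$\tau(s)=\frac4\pi\arctan\sqrt s .$$
For $0<s<1$, the function $\frac4\pi\operatorname{Re}\arctan\sqrt{(s-\zeta)/(1-s\zeta)}$ is bounded and harmonic in the unit disc slit along $[s,1)$. It equals $0$ on the slit and $1$ on the circle. Hence
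$$\omega_r([s,\infty))=1-\tau(s/r),\qquad 0<s\le r. \tag{1}$$
By concavity, $\sqrt s\le\tau(s)\le\frac4\pi\sqrt s$ on $[0,1]$, and $\tau(ts)\ge\sqrt t\,\tau(s)$ for $t\le1$.

We shall use the *two-constants theorem* in the following form. If $f$ is holomorphic near the closure of a bounded open set, then $\log|f(\zeta)|\le\mathbb E\log|f(B)|$, where $B$ is the exit point of Brownian motion started at $\zeta$.

### 2.3 Inference

Let $G=Y^tY/n$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For $\operatorname{Im}z>0$, put
$$m(z)=\frac1n\operatorname{tr}(G-z)^{-1},\qquad \hat w(z)=-\frac1{m(z)},\qquad \Delta_\Sigma(z,w)=\operatorname{tr}(\Sigma-w)^{-1}-\frac{n-p}{w}+\frac{nz}{w^2}.$$
The Marchenko–Pastur equation [17] is the limiting form of $\Delta_\Sigma(z,\hat w(z))=0$. Introduce
$$z_\zeta=1+\gamma+\sqrt\gamma\,(\zeta+1/\zeta),\qquad w_\zeta=1+\sqrt\gamma\,\zeta,$$
$$K_\eta=\{\zeta:\ 1+\eta\le|\zeta|\le1/\eta,\ \operatorname{Im}\zeta\ge\eta\}.$$

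The estimator depends on three constants $\eta,M,\delta$. With $k=\lfloor\delta N\rfloor$, a pilot estimate of the noise variance is
$$\hat b=\frac{1}{(N-k)\max(1,\gamma)}\sum_{j=k+1}^N\lambda_j .$$
A PPCA covariance $\Sigma'$ is called *compatible* if
$$|\Delta_{\Sigma'}(z,\hat w(z))|\le\frac{M}{\hat b\sqrt\gamma}\qquad\text{for all } z=\hat b\,z_\zeta,\ \zeta\in K_{\eta/2}.$$
**The estimator $\hat d$ is the smallest intrinsic dimension of a compatible covariance**, and $0$ if there is none.

To compare $\Sigma$ with a candidate $\Sigma'$ having parameters $d',b',a_j'$, we measure both spectra against the true $b$. Set $\zeta_0=(b'/b-1)/\sqrt\gamma$, $s_j'=(a_j'/b-1)/\sqrt\gamma$ and
$$\Phi(\zeta)=-\frac{p-d}{\zeta}+\sum_{j\le d}\frac1{s_j-\zeta}-\frac{p-d'}{\zeta_0-\zeta}-\sum_{j\le d'}\frac1{s_j'-\zeta}.$$

**Proposition 1:** *For every $\eta\in(0,1/4]$ there are $M,C,\delta_0>0$ such that the following holds whenever $\delta\le\delta_0$, $N\ge1/\delta$ and $d\le\delta N$. With probability at least $0.9$, $\Sigma$ is compatible, and every compatible $\Sigma'$ with $d'\le d$ satisfies*
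$$\sup_{K_\eta}|\Phi|\le3M,\qquad p|\zeta_0|\le C(1+d),\qquad |\zeta_0|+|b'/b-1|\le C\delta. \tag{2}$$

*Proof:* By equivariance, take $b=1$ and $\Sigma=\operatorname{diag}(\sigma_j)$. Then $G=X^t\Sigma X$, where $X$ has independent $\mathcal N(0,1/n)$ entries. Put $\ell=1+\sqrt\gamma$ and $\kappa=\ell/\sqrt\gamma$, so that
$$1\le N\kappa^2/n\le4. \tag{3}$$
Constants depend only on $\eta$, and $o(1)$ denotes a quantity tending to zero with $\delta$, uniformly in the other parameters. For $\zeta\in K_{\eta/8}$ and $z=z_\zeta$, we have $\operatorname{Im}z\asymp\operatorname{Im}w_\zeta\asymp\sqrt\gamma$, $|w_\zeta|\asymp\ell$ and $|z-\gamma|\le C\ell$.

*Step 1: first-order approximation.* Let $\lambda_j^0$ be the eigenvalues of $X^tX$. Since $G-X^tX$ is positive semidefinite of rank at most $d$,
$$\lambda_j^0\le\lambda_j\le\lambda^0_{j-d}\qquad(j>d), \tag{4}$$
and replacing $G$ by $X^tX$ changes $m(z)$ by at most $\pi d/(n\operatorname{Im}z)$.

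As $N\to\infty$, the empirical law of $(\lambda^0_j-1-\gamma)/\sqrt\gamma$, $j\le N$, approaches the correspondingly rescaled Marchenko–Pastur law, uniformly in $\gamma$. This follows along subsequences from [17] if $\gamma$ has a positive finite limit, and from [3] if $\gamma\to0$ or $\infty$. The Marchenko–Pastur value of $m(z_\zeta)$ is $-1/w_\zeta$. Therefore
$$\mathbb E\sup_{K_{\eta/8}}|m(z_\zeta)+1/w_\zeta|=o(1)\frac{N}{n\sqrt\gamma}=o(1)\frac{\sqrt\gamma}{\ell^2}.$$
Write $\bar m=\mathbb Em$ and $\bar w=-1/\bar m$. With probability at least $0.98$, uniformly on $K_{\eta/8}$,
$$|\hat w(z_\zeta)-w_\zeta|+|\bar w(z_\zeta)-w_\zeta|=o(1)\sqrt\gamma. \tag{5}$$
The bound on $\bar w$ is deterministic.

*Step 2: a resolvent bound.* Let $R=(G-z)^{-1}$, so that $\|R\|\le C/\sqrt\gamma$. Split $X$ into its $d$ signal rows $X_1$ and its noise rows $X_2$, and let $\Sigma_1$ be the signal block of $\Sigma$. Write $\lesssim$ for a bound, up to a constant, on moments of any fixed order. Standard Gaussian estimates ([8] and [13, Proposition 10.4]) give
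$$\|X_1\|\lesssim1,\quad \|(X_1X_1^t)^{-1}X_1\|\lesssim1,\quad \|X_2\|\lesssim\ell,\quad\|X_2^tX_2-\gamma I\|\lesssim\ell .$$
Since $X_1^t\Sigma_1X_1=G-X_2^tX_2$, we have
$$\Sigma_1X_1R=(X_1X_1^t)^{-1}X_1\,[\,I+(z-X_2^tX_2)R\,].$$
Hence, however large the spikes are,
$$\|\Sigma XR\|\lesssim\kappa. \tag{6}$$
The gradient of $\operatorname{tr}R$ with respect to $X$ is $-2\Sigma XR^2$, which has rank at most $N$. The Gaussian Poincaré inequality, (3) and (6) yield
$$\mathbb E|m-\bar m|^2\le\frac{C}{n^2\gamma}. \tag{7}$$

*Step 3: the residual.* Let $x_j^t$ be row $j$ of $X$ and $q_j=\sigma_jx_j^tRx_j$. Gaussian integration by parts gives
$$\mathbb Eq_j=\sigma_j\mathbb E[m(1-q_j)]-\frac{\sigma_j^2}{n}\mathbb E\,x_j^tR^2x_j .$$
Let $A=\Sigma(I+\bar m\Sigma)^{-1}$ and $Q=\operatorname{tr}(X^tA\Sigma XR)$. Solving for $\mathbb Eq_j$ and using $\sum_jq_j=n(1+zm)$, we obtain
$$\bar w\,\Delta_\Sigma(z,\bar w)=\mathbb E[(m-\bar m)(Q-\mathbb EQ)]+\frac1n\mathbb E\operatorname{tr}(RX^tA\Sigma XR). \tag{8}$$

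The entries of $A$ are $\sigma_j\bar w/(\bar w-\sigma_j)$. By (5), $\|A\Sigma^{-1}\|\le C\kappa$ and $\|A\|\le C\kappa\ell$. The noise entries of $A$ are $O(\kappa)$, so $\|X^tA\|\lesssim\kappa\ell$. By (6), the last term of (8) is at most $C(N/n)\kappa^3\le C\kappa$.

Next, $\nabla Q=2A\Sigma XR-2\Sigma XR\,X^tA\,\Sigma XR$ has rank at most $N$ and norm $\lesssim\kappa^3\ell$. The standard deviation of $Q$ is thus at most $C\kappa^2\ell$. By (7), the first term of (8) is at most $C\kappa^3/n\le C\kappa$. Altogether,
$$|\Delta_\Sigma(z,\bar w)|\le C/\sqrt\gamma .$$

To replace $\bar w$ by $\hat w$, write
$$\Delta_\Sigma(z,w)=\frac n{w^2}\Big(z-w-\frac{\gamma w}{w-1}\Big)+\sum_{j\le d}\Big(\frac1{a_j-w}-\frac1{1-w}\Big).$$
The first bracket vanishes at $w=w_\zeta$. Within distance $o(1)\sqrt\gamma$ of this point it has bounded derivative, so that $|\partial_w\Delta_\Sigma|\le C(n/\ell^2+d/\gamma)\le CN/\gamma$ there. On the event (5), $|\hat w-\bar w|\le C\ell^2|m-\bar m|$. Moreover, (7) and the mean value property give $\mathbb E\sup_{K_{\eta/4}}|m-\bar m|\le C/(n\sqrt\gamma)$. By (3) and Markov's inequality, there is $M=M(\eta)$ such that (5) and
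$$\sup_{K_{\eta/4}}|\Delta_\Sigma(z_\zeta,\hat w(z_\zeta))|\le\frac{M}{2\sqrt\gamma} \tag{9}$$
hold together with probability at least $0.95$.

*Step 4: conclusion.* With probability at least $0.98$, the numbers $\lambda^0_1,\dots,\lambda_N^0$ lie within $C\sqrt\gamma$ of $\max(1,\gamma)$ by [8], and their mean, a scaled chi-square variable, lies within $C\sqrt\gamma/N$ of it. Then (4) gives $|\hat b-1|\le C\delta\sqrt\gamma/\ell^2$. For $\zeta\in K_{\eta/2}$, it follows that $\hat bz_\zeta=z_{\zeta'}$ with $\zeta'=\zeta+o(1)$. By (9), $\Sigma$ is compatible.

By (5), the holomorphic map $\zeta\mapsto(\hat w(\hat bz_\zeta)-1)/\sqrt\gamma$ is within $o(1)$ of the identity on $K_{\eta/2}$. By Rouché's theorem, its image contains $K_\eta$. Since
$$\Delta_\Sigma(z,w_\zeta)-\Delta_{\Sigma'}(z,w_\zeta)=\Phi(\zeta)/\sqrt\gamma,$$
the first bound in (2) follows. Finally,
$$\Phi(\zeta)=-\frac{p\zeta_0}{\zeta(\zeta_0-\zeta)}+\sum_{j\le d}\Big(\frac1{s_j-\zeta}+\frac1\zeta\Big)-\sum_{j\le d'}\Big(\frac1{s_j'-\zeta}-\frac1{\zeta_0-\zeta}\Big). \tag{10}$$
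At $\zeta=2i$, this gives $p|\zeta_0|/|\zeta_0-2i|\le6M+4d$. For small $\delta$, we deduce $p|\zeta_0|\le C(1+d)$. The last bound in (2) follows from $|b'/b-1|=\sqrt\gamma|\zeta_0|$ and $\sqrt{np}\ge N$. $\square$

## 3 ESTIMATION OF THE INTRINSIC DIMENSION BELOW THE THRESHOLD

The main result is the following.

**Theorem 1:** *For every $\varepsilon\in(0,1)$, there are positive constants $\eta,M,\delta,c,C$ such that, for all $n,p$, all $1\le D\le\delta N$ and all $0<s\le1$:*

*(i) If $d\le D$ and all strengths are at least $s$, then with probability at least $0.9$,*
$$0\le d-\hat d\le C\,d^{\,1-(1-\varepsilon)\tau(s)}.$$

*(ii) Even when $b$ is known,*
$$1+\mathcal R([s,\infty),D)\ge c\,D^{\,1-(1+\varepsilon)\tau(s)}.$$

### 3.1 Upper bound

*Proof of (i):* We take $\varepsilon<1/4$ and prove the bound with $3\varepsilon$ in place of $\varepsilon$. On the event of Proposition 1, $\hat d\le d$, so we may assume $d\ge1$. Let $\Sigma'$ be compatible, of dimension $d'=\hat d$. Nothing is known about its strengths, which may be arbitrarily small.

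*Test functions.* Let $\chi(e^{i\varphi})$ equal $1$ for $\alpha<|\varphi|<\pi/2-\alpha$, $-1$ on the antipodal arcs, and $0$ elsewhere. Let $J$ be the holomorphic function on the unit disc with $J(0)=0$ whose real part is the Poisson integral of $\chi$. It is odd, has real Taylor coefficients, and satisfies $|\operatorname{Re}J|\le1$. As $\alpha\to0$, it converges locally uniformly to $J_0(v)=\frac4\pi\arctan v$. Fix $\alpha$ so that $J'\ge(1-\varepsilon)J_0'$ on $[0,1-\varepsilon/4]$.

Let $\eta\le\varepsilon/2$ be small in terms of $\alpha$ and $\varepsilon$. By (2), (10) and the local integrability of $1/|\zeta|$ in the plane, some $\rho\in[1+\eta,1+2\eta]$, distinct from all $s_j$ and $s'_j$, satisfies
$$\int_{|\zeta|=\rho}|\Phi|\,|d\zeta|\le Cd. \tag{11}$$
Put $s_0=(1-\varepsilon)s$, so that $s_0\rho\le s$. For $t\ge0$, define
$$u(\zeta)=\frac{s_0\rho-\zeta}{\rho-s_0\zeta},\qquad h(\zeta)=J\big(\sqrt{u(\zeta)}\big),\qquad g_t(\zeta)=\cosh(t\,h(\zeta)).$$
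Since $J$ is odd and $\cosh$ is even, $g_t$ is holomorphic in $|\zeta|<\rho$. It has three properties.

1. We have $|g_t|\le e^t$ in this disc. Also $|g_t|\le1$ on $[s_0\rho,\rho)$, where $h$ is purely imaginary.
2. The boundary values satisfy $|g_t|\le1$ where $|\operatorname{Im}\zeta|<\eta$. Indeed $|u'|\le2/\varepsilon$, so these points are mapped close to $u=\pm1$, where $\chi(\sqrt u)=0$.
3. On $[-\varepsilon/4,s_0\rho]$, the function $h$ is real and decreases to $0$. Moreover $h(0)\ge(1-\varepsilon)\tau(s_0)\ge(1-2\varepsilon)\tau(s)$.

Let $T=\log(1+d)$. Integrate $g_t\Phi$ over $|\zeta|=\rho$. Where $|\operatorname{Im}\zeta|\ge\eta$, use (2) and $\Phi(\bar\zeta)=\overline{\Phi(\zeta)}$. Elsewhere, use (11) and property 2. The integral is $O(e^t+d)$. By the residue theorem and property 1, for $0\le t\le T$,
$$(p-d)\,g_t(0)=(p-d')\,g_t(\zeta_0)+\sum_{j:\,s_j'<s_0\rho}g_t(s_j')+O(d). \tag{12}$$
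For small $\delta$, we have $|\zeta_0|\le\varepsilon/4$. Since $s_j'>\zeta_0$, all terms of the sum are positive. Set $t_1=(1-\varepsilon)T$ and $B=d/g_{t_1}(0)$. We show that $d-d'\le CB$ in each of three situations.

*Situation $\zeta_0\le0$:* Here $g_T(\zeta_0)\ge g_T(0)$, and (12) gives $(d-d')g_T(0)\le Cd$.

*Situation $\zeta_0\ge s_0\rho$:* The sum is empty and $|g_T(\zeta_0)|\le1$. Thus $g_T(0)\le C$, and $d\le CB$.

*Situation $0<\zeta_0<s_0\rho$:* Put $r_0(t)=g_t(\zeta_0)/g_t(0)$ and $r_j(t)=g_t(s_j')/g_t(0)$, so that $0<r_j\le r_0\le1$. The formula
$$-\log r_0(t)=\int_{h(\zeta_0)}^{h(0)}t\tanh(tv)\,dv$$
and its analogue for $r_j$ show that these ratios are nonincreasing in $t$. It also gives $r_0(T)\le r^{T/t_1}\le r^{1+\varepsilon}$, where $r=r_0(t_1)$. For $t\in\{t_1,T\}$, (12) reads
$$p-d=(p-d')r_0(t)+\sum_jr_j(t)+O(B).$$
At $t=t_1$, this yields $r\ge1/2$ for small $\delta$, and
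$$d-d'\le p(1-r)+CB.$$
Subtracting the identities at $t_1$ and $T$ yields $(p-d')(r-r^{1+\varepsilon})\le CB$. Since $r-r^{1+\varepsilon}\ge\varepsilon(1-r)/2$, we get $p(1-r)\le CB$, as required.

Finally, property 3 gives $B\le2d^{\,1-(1-3\varepsilon)\tau(s)}$. $\square$

### 3.2 Lower bound

**Proposition 2:** *For every $r\in(0,1)$ there are $\delta,c>0$ such that, for every $E$ and all $1\le D\le\delta N$,*
$$1+\mathcal R(E,D)\ge c\,D^{\,\omega_r(E)},$$
*even when $b=1$ is known.*

*Proof:* Write $\omega_*=\omega_r(E)$, $E_r=E\cap[0,r]$ and $T=C_1D$, where $C_1=20(1-r)^{-1/2}$. We may assume $T^{\omega_*}\ge80C_1$, since the claim is otherwise trivial.

*Two priors on the strengths.* For a real polynomial $f$, the two-constants theorem gives
$$|f(0)|\le\Big(\sup_{E_r}|f|\Big)^{\omega_*}\Big(\sup_{|\zeta|=r}|f|\Big)^{1-\omega_*}\le T^{1-\omega_*}\Big(\sup_{E_r}|f|+T^{-1}\sup_{|\zeta|=r}|f|\Big).$$
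By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $E_r$, of total variation at most one, such that
$$\Big|T^{\omega_*-1}f(0)-\int f\,d\mu\Big|\le T^{-1}\sup_{|\zeta|=r}|f| .$$
Its moments of order $k\ge1$ are thus at most $r^k/T$ in absolute value. Its total mass $\beta=\mu(E_r)$ is at least $T^{\omega_*-1}/2$, so $D\beta\ge40$. Fix $e_0\in E_r$ and define the probability measures
$$\pi_0=\mu^++(1-\mu^+(E_r))\,\delta_{e_0},\qquad \pi_1=\pi_0-\mu+\beta\,\delta_0 .$$

*One spike.* Fix $\lambda>1$, and let $P_\vartheta$ be the law of $\sqrt\vartheta\,v\xi^t+Z\in\mathbb R^{q\times n}$. Here $v$ is uniform on the unit sphere, $Z$ is standard Gaussian, and $\xi$ is standard Gaussian conditioned on $\|\xi\|^2\le\lambda n$, all three being independent. With primes denoting independent copies, the likelihood ratios $L_\vartheta=dP_\vartheta/dP_0$ satisfy
$$\mathbb E_0L_\vartheta L_{\vartheta'}=\mathbb E\exp\big(\sqrt{\vartheta\vartheta'}\langle v,v'\rangle\langle\xi,\xi'\rangle\big)=\sum_{k\ge0}c_k(\vartheta\vartheta')^k,\qquad 0\le c_k\le\Big(\frac{\lambda^2n}{q}\Big)^k. \tag{13}$$
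The bound on $c_k$ uses $\mathbb E\langle v,v'\rangle^{2k}\le(2k-1)!!\,q^{-k}$, the same bound for the directions of $\xi$ and $\xi'$, and $((2k-1)!!)^2\le(2k)!$.

Take $q=p-D+1$, and choose $\lambda,\delta$ so that $\lambda^2p/q\le1/r$. By Cauchy–Schwarz and (13),
$$\Big\|\int P_{\sqrt\gamma e}\,(\pi_0-\pi_1)(de)\Big\|_1^2\le\sum_{k\ge1}\Big(\frac{\lambda^2p}{q}\Big)^k\frac{r^{2k}}{T^2}\le\frac1{(1-r)T^2}. \tag{14}$$

*Many spikes.* For $i=0,1$, let $\mathbb P_i$ be the law of
$$Y=\sum_{j=1}^D(\sqrt\gamma\,e_j)^{1/2}v_j\xi_j^t+Z .$$
The $e_j$ are independent with law $\pi_i$, the $v_j$ form a uniform orthonormal frame, and the $\xi_j$ are independent standard Gaussian vectors. Both laws are mixtures of admissible models. Conditioning every $\xi_j$ as above changes each of them by at most $2De^{-c_1n}$ in $L^1$, where $c_1=c_1(\lambda)>0$.

Now change the law of the $e_j$ from $\pi_0$ to $\pi_1$, one index at a time. At step $j$, reveal the other $D-1$ terms and subtract them. The data along their directions are pure noise, and the orthogonal complement carries the one-spike experiment in dimension $q$. By (14), for small $\delta$,
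$$\|\mathbb P_0-\mathbb P_1\|_1\le4De^{-c_1n}+\frac{D}{T\sqrt{1-r}}\le0.1 .$$

Under the first prior, $d=D$. Under the second, $D-d$ is binomial with parameters $(D,\beta)$, and is at least $D\beta/2$ with probability at least $0.9$. If $\mathcal R<D\beta/4$, some estimator would exceed $D-D\beta/4$ with probability at least $0.9$ under $\mathbb P_0$ and at most $0.2$ under $\mathbb P_1$. This is impossible. Hence $\mathcal R\ge D\beta/4\ge D^{\omega_*}/(8C_1)$. $\square$

*Proof of Theorem 1(ii):* Take $r=(1+\varepsilon)^{-2}$. If $s\le r$, combine Proposition 2 with (1) and $\tau(s/r)\le(1+\varepsilon)\tau(s)$. If $s>r$, then $(1+\varepsilon)\tau(s)\ge1$ and there is nothing to prove. $\square$

Since the constants of Theorem 1 do not depend on $s$, and $\tau(s)\asymp\sqrt s$, we obtain the following.

**Corollary:** *Let $D\to\infty$ and $D/N\to0$. For fixed $s\in(0,1]$,*
$$1+\mathcal R([s,\infty),D)=D^{\,1-\frac4\pi\arctan\sqrt s+o(1)}.$$
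*If $s\in(0,1]$ is allowed to vary, then $\mathcal R([s,\infty),D)=o(D)$ if and only if $s^2\log^4D\to\infty$.*

The quantity $s^2$ is the ratio of $n$ to the sample size at which the weakest admissible component would become detectable. With one half, one tenth and one hundredth of that sample size, the exponents are approximately $0.11$, $0.35$ and $0.61$.

## 4 FROM GENERAL TO ISOTROPIC PPCA

In this section, the estimator is the smallest dimension of a compatible covariance within the class under study.

### 4.1 Strengths in a prescribed set

**Theorem 2:** *Let $E$ be fixed. If $D\to\infty$ and $D/N\to0$, then*
$$1+\mathcal R(E,D)=D^{\,\omega(E)+o(1)}.$$

*Proof:* The lower bound follows from Proposition 2, because $\omega_r(E)\uparrow\omega(E)$ as $r\uparrow1$.

For the upper bound, take $\eta<\min(1,\min E)/4$ and work on the event of Proposition 1. Let $\Omega$ be the disc $|\zeta|<1+\eta$ with the closed $\eta$-neighbourhood of $E$ removed. For small $\delta$, (2) shows that $|\zeta_0|\le\eta/2$ and that every $s'_j\le3$ is within $\eta/2$ of $E$. By (2) and (10), the function
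$$\phi(\zeta)=\zeta(\zeta-\zeta_0)\Phi(\zeta)$$
is holomorphic near $\overline\Omega$ and bounded there by $CD$. It is bounded by $C$ on the arcs $|\zeta|=1+\eta$, $|\operatorname{Im}\zeta|\ge\eta$.

Let $\omega^\eta$ be the supremum, over starting points $|\zeta|\le\eta$, of the probability that Brownian motion leaves $\Omega$ elsewhere than on these arcs. The two-constants theorem gives $|\phi|\le CD^{\omega^\eta}$ on $|\zeta|=\eta$. Hence
$$|d-d'|=\Big|\frac1{2\pi i}\oint_{|\zeta|=\eta}\Phi\,d\zeta\Big|\le CD^{\omega^\eta}.$$

Translate the Brownian path so that it starts at $0$. The event defining $\omega^\eta$ then implies that the path comes within $4\eta$ of $E\cup\{\pm1\}$ before leaving the disc of radius $1+2\eta$. These events decrease as $\eta\downarrow0$, and single points are polar. By continuity of the paths, $\limsup_{\eta\to0}\omega^\eta\le\omega(E)$. $\square$

Every nondegenerate interval inside $(0,1)$ has positive harmonic measure. Thus any fixed spread of subcritical strengths, however narrow, forces a polynomial error.

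### 4.2 The isotropic model

**Theorem 3:** *There are absolute constants $\delta,c,C>0$ such that, for $1\le D\le\delta N$ and $0<s\le1$,*
$$1+\mathcal R_{\rm iso}(s,D)\le C\min(D,s^{-3}).$$
*If moreover $\theta=s\sqrt\gamma$ is at most $n$, then*
$$1+\mathcal R_{\rm iso}(s,D)\ge c\min(D,s^{-3}).$$

*Proof of the upper bound:* The bound $\mathcal R_{\rm iso}\le D$ is trivial. Apply Proposition 1 with $\eta=1/4$. The poles of $\Phi$ are among four points $0,\zeta_0,e,e'$, where $e,e'\ge\zeta_-+s/2$ and $\zeta_-=\min(0,\zeta_0)$. The function
$$\Pi(\zeta)=\zeta(\zeta-\zeta_0)(\zeta-e)(\zeta-e')\Phi(\zeta)$$
is a polynomial of degree at most three. By (2), it is bounded by $C(1+|e|)(1+|e'|)$ on an arc of the circle $|\zeta|=2$. By equivalence of norms, a bound of the same form holds on the whole disc. Consequently,
$$|\zeta(\zeta-\zeta_0)\Phi(\zeta)|\le Cs^{-2}\qquad\text{for }|\zeta-\zeta_-|\le s/4 .$$
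Evaluating at $\zeta_-$ gives $(p-d)|\zeta_0|\le Cs^{-2}$. Either $p\le Cs^{-3}$, and we are done, or $|\zeta_0|\le s/8$. In the latter case, $|\Phi|\le Cs^{-4}$ on the circle $|\zeta-\zeta_-|=s/4$. Integrating $\Phi$ over this circle gives $|d-d'|\le Cs^{-3}$.

*Proof of the lower bound:* We may assume that $s$ is below a small absolute constant. Let $F(\sigma)$ be the density of $Y$ when $\Sigma$ has eigenvalues $\sigma_1,\dots,\sigma_p$ and uniformly distributed eigenvectors. It is symmetric in $\sigma$.

Suppose that at least $p/2$ eigenvalues equal $1$ and that $\sigma_1,\sigma_2,\sigma_3\in[1,1+4\theta]$. Let $\nu\in\mathbb R^3$ satisfy $\sum\nu_i=\sum\nu_i\sigma_i=0$. We claim that
$$\Big\|\sum_{i\le3}\nu_i\,\partial_iF\Big\|_1\le C\big(s^3/\theta+ne^{-c_1n}\big)\|\nu\|. \tag{15}$$
Reveal the eigenvectors of the other eigenvalues different from $1$. It remains to consider $\sum_{i\le3}\sqrt{\vartheta_i}\,v_i\xi_i^t+Z$ in dimension $q\ge p/2$, where $\vartheta_i=\sigma_i-1$. Split its density according to the event $\mathcal G=\{\max_i\|\xi_i\|^2\le2n\}$.

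The part coming from $\mathcal G^c$ is an even function of $\sqrt{\vartheta_i}$. Its second derivative in this variable has $L^1$ norm at most $\mathbb E\|\xi_i\|^2\mathbf 1_{\mathcal G^c}\le Cne^{-c_1n}$. Its first derivative in $\vartheta_i$ therefore obeys the same bound.

The part coming from $\mathcal G$ has a likelihood ratio $L(\vartheta)$, relative to pure noise, which is symmetric and holomorphic in $\vartheta\in\mathbb C^3$. For $\max_i|\vartheta_i|\le c_2\sqrt\gamma$, with $c_2$ small,
$$\mathbb E_0|L(\vartheta)|^2\le\mathbb E\,\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\exp\Big(c_2\sqrt\gamma\sum_{i,j\le3}|\langle v_i,v_j'\rangle\langle\xi_i,\xi_j'\rangle|\Big)\le C,$$
by Hölder's inequality, $e^{|t|}\le2\cosh t$ and (13). The Taylor terms of degree at most two are polynomials in $\sum\vartheta_i$ and $\sum\vartheta_i^2$, so their derivative along $\nu$ vanishes. By Cauchy's estimates, the remainder has gradient at most $Cs^2/\sqrt\gamma=Cs^3/\theta$ in $L^2$. This proves (15).

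Start from the isotropic model with $d=\lceil D/2\rceil$, $b=1$ and $a=1+2\theta$. Raise one noise eigenvalue $\sigma$ until it meets $a$, while adjusting the other eigenvalues by
$$\frac{\mathrm da}{\mathrm d\sigma}=-\frac{\sigma-b}{d\,(a-b)},\qquad \frac{\mathrm db}{\mathrm d\sigma}=-\frac{a-\sigma}{(p-d-1)(a-b)} .$$
This step ends at an isotropic model of dimension $d+1$. By symmetry of $F$, the derivative along the path is of the form (15) after rescaling by $b$, with $\|\nu\|\le C$.

During at most $D/12$ such steps, $a$ decreases by at most $\theta/2$, and $b$ by at most $\theta D/(2p)\le\min(\theta,\delta)/2$. Hence $a/b-1$ stays in $[\theta,4\theta]$. Each step changes $F$ by at most $C(s^3+\theta ne^{-c_1n})$ in $L^1$.

Perform $k=\lfloor c_3\min(D,s^{-3})\rfloor$ steps. Since $\theta\le n$ and $k\le\delta n$, the total change is at most $0.1$ when $c_3$ and $\delta$ are small. The two end points are mixtures of admissible models whose dimensions differ by $k$. Therefore $\mathcal R_{\rm iso}\ge k/2$. $\square$

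## 5 DISCUSSION

The detection threshold does not mark the end of information about the intrinsic dimension. Below it, the sample spectrum still determines the Stieltjes transform of the population spectrum, with bounded error, on compact sets outside the unit disc and off the real axis. Counting the components amounts to continuing this function analytically to its pole at the noise variance. Harmonic measure is the exact cost of that continuation.

The table summarizes the results for $s\le1$, $D\to\infty$ and $D=o(N)$, with $\theta=s\sqrt{p/n}$. The lower bounds in the last row assume $\theta\le n$.

| Model | Minimax error | The error is $o(D)$ if and only if |
|---|---|---|
| Strengths at least $s$ | $D^{1-\frac4\pi\arctan\sqrt s+o(1)}$ for fixed $s$ | $n\gg p\,\theta^{-2}(\log D)^{-4}$ |
| Equal strengths, at least $s$ | of order $\min(D,s^{-3})$ | $n\gg p\,\theta^{-2}D^{-2/3}$ |

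This quantifies the value of the isotropy assumption of [5]. Relative to the detection threshold $n=p/\theta^2$, it turns a logarithmic saving in sample size into a polynomial one. By Theorem 2, the bounded error of the isotropic model is lost under any fixed spread of subcritical strengths.

The results have limits. They concern Gaussian observations with white noise and do not cover a dimension equal to an arbitrary fraction of $\min(n,p)$. Theorems 1 and 2 identify exponents, but not possible logarithmic factors. The constants of the estimator have not been calibrated, and its computational cost has not been studied.
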